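# Second-order optimal bandwidth selection for longitudinal data with an unstructured covariance

Claude

*Autonomous unpublished manuscript*

**Summary**

We study a bandwidth selector for the common and group effects of $m$ subjects with $n$ scheduled visits each. It adds a between-subject variance estimate to a plug-in estimate of the squared bias. We assume smooth effects with nonzero leading bias, independent random visit times, a measurement error component and suitable fourth moment bounds. For a class of kernels containing the Gaussian, we prove an oracle inequality that needs no stationarity or smoothness of the covariance, and no decay if $m/\log(mn)\to\infty$. The selected bandwidth is equivalent in probability to the optimal one, with excess risk negligible relative to the squared bias alone, in three settings: arbitrary covariances with $n\le m^{3/2-\epsilon}$ (second-order kernels), rough subject curves with $\log n$ below a suitable power of $m$, and Gaussian long memory with nearly regular visits and as few as two subjects per group. If the covariance matrices have bounded eigenvalues, first-order optimality holds for general kernels and does not require $m\to\infty$. Leave-one-subject-out cross validation can fail where this selector succeeds, and for fixed $m$ no selector is optimal for all covariances.

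**Keywords:** Kernel estimation; Bandwidth selection; Nonstationary errors; Group effects; Oracle inequality.

## 1 INTRODUCTION

When growth or response curves are estimated from repeated measurements, the right amount of smoothing depends on the covariance between observations of one subject. This covariance is rarely known. It may combine measurement error, serial correlation of short or long range, and a random curve specific to the subject.

Hart and Wehrly (1986) minimize an estimate of the risk built from the empirical autocovariance. Rice and Silverman (1991) propose cross validation that deletes one subject at a time, and Hart and Wehrly (1993) justify it for stationary Gaussian curves. Ferreira, Núñez-Antón and Rodríguez-Póo (1999), FNR below, consider common and group effects under a nonstationary covariance. Their Theorem 3 states that the mean integrated square error (MISE) at the cross-validated bandwidth, divided by the minimal MISE, tends to one. They require a summable covariance, moments of all orders and $m\to\infty$. Summability excludes random subject curves, under which dense sampling makes the bandwidth a second-order effect. In that situation many poor bandwidths also have a MISE ratio tending to one.

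Later work relaxes parts of this setting. Xu and Huang (2012) show, for penalized splines with a nonrandom penalty, that the cross validation score approximates the loss as $m\to\infty$. Their eigenvalue condition excludes random curves once the risk is of order $1/m$. Shimizu (2024) treats kernel regression with many clusters of size $O(1/h)$, where $h$ is the bandwidth. Benhenni and Degras (2011) derive second-order expansions for piecewise smooth covariances. Yang and Yao (2021) give plug-in rules for functional data, and Golovkine et al. (2023) adapt the rate to the local regularity of the curves. For a single stationary error process with strong dependence, see Hall et al. (1995) and Liu and Kong (2025). To our knowledge, no earlier result gives second-order optimality without a structural assumption on the covariance, or optimality for a bounded number of subjects under unknown nonstationary dependence.

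We obtain both with one selector, under the hypotheses of Section 2. Its ingredients are familiar: the sandwich variance of Liang and Zeger (1986), and a bias estimate from fits at different bandwidths, in the spirit of Ruppert (1997). What is new is the analysis. For suitable kernels of order $p$, the risk and the criterion are both close to strongly convex functions of $h^p$, whatever the shape of the covariance. Their minimizers can then be compared by a convexity argument of the kind surveyed by Hjort and Pollard (1993).

Section 2 gives the model and Section 3 an expansion of the risk. Section 4 contains the selector and the main result, Theorem 2. Section 5 shows why cross validation has to be replaced and why some restriction is needed for fixed $m$. All proofs are in the Appendix.

## 2 MODEL AND HYPOTHESES

For subject $i$ in group $G$, let

$$Y_{ij}=r(t_{ij})+r_G(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{1}$$

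Here $\sum_GP(G)r_G=0$ for known probabilities $P(G)$. Write $\mu_G=r+r_G$. We estimate $\tau=\sum_Gc_G\mu_G$ for fixed constants $c_G$. The choice $c_G=P(G)$ gives the common effect $r$, and $c_G=I(G=G_0)-P(G)$ gives the group effect $r_{G_0}$.

A missed visit is coded as $t_{ij}=\infty$, and sums over $j$ run over attended visits. Limits are taken as $N=mn\to\infty$, and either $m$ or $n$ may stay bounded. The error distribution may change with $N$. The subscript $T$ denotes conditioning on all the times, and $c,C$ are generic positive constants. For the design and the effects we assume:

- **(I.1)** The number of groups is fixed, and group $G$ has $m_G\ge\max(2,cm)$ subjects.
- **(T.1)** The $t_{ij}$ are independent, with values in $[0,1]\cup\{\infty\}$. For $i\in G$ and Borel $A\subset[0,1]$, $\ n^{-1}\sum_{j=1}^nP(t_{ij}\in A)=\int_Af_G$.
- **(R.1)** The fixed functions $\mu_G,f_G$ belong to $C^p[0,1]$ for an even $p\ge2$, and $\inf f_G>0$.

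For the weight function $w$ and the kernel $K$ we assume:

- **(W.1)** $w\ge0$ is not identically zero, its support $D$ is a compact subset of $(0,1)$, and $\sqrt w\in C^2$.
- **(K.1)** $K$ is even and Lipschitz, and $|K(u)|+|K'(u)|\le Ce^{-c|u|}$. Also $\int K=1$, $\int u^kK=0$ for $0<k<p$, and $k_p=\int u^pK\ne0$.

Put $\varphi_G=\sqrt w/f_G$, extended by zero, and

$$\beta_G=\frac{k_p}{p!}\,\frac{(\mu_Gf_G)^{(p)}-\mu_Gf_G^{(p)}}{f_G},\qquad \beta=\sum_Gc_G\beta_G,\qquad\theta=\int w\beta^2 .$$

- **(R.2)** $\theta>0$.
- **(E.1)** Given the times, the vectors $\varepsilon_i=(\varepsilon_{ij})_j$ are independent and centered. Their covariance matrices $\Sigma_i=(\gamma_i(j,l))$ satisfy $\gamma_i(j,j)\le C$ and $\Sigma_i\succeq cI$.

**These seven hypotheses are in force throughout.** The matrices $\Sigma_i$ may depend on the subject and on the times.

Let
$$a=N^{-1/(2p+1)},\qquad\underline h=a/\log N,\qquad g=(\log N)^{-1/(2p)},\qquad H_N=[\underline h,g].$$
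Dependence enters our bounds through three numbers. The first is the largest eigenvalue $\Gamma=\max_i\|\Sigma_i\|$. The second is the least $\kappa$ such that
$$\operatorname{var}_T(\varepsilon_i'A\varepsilon_i)\le\kappa\|A\|\operatorname{tr}(A\Sigma_i)\quad\text{for all }i\text{ and all }A\succeq0 .$$
The third is $\Lambda=\Lambda(\underline h)$, where
$$\Lambda(h)=\frac1{N^2h}\sum_i\sum_{j,l}\gamma_i(j,l)\,e^{-|t_{ij}-t_{il}|/h}$$
measures the variance of pooled local averages.

The following hypotheses are used only where stated. Write $\psi(u)=\{\int K(x)\cos(ux)\,dx\}^2$.

- **(K.2)** The function $v\mapsto\psi(v^{1/p})$ is convex on $[0,\infty)$.
- **(E.2)** $\Lambda\log N\to0$ in probability.
- **(E.3)** $\kappa\le Cn$.
- **(E.4)** $\sum_{j,l,j',l'}|\operatorname{cov}_T(\varepsilon_{ij}\varepsilon_{il},\varepsilon_{ij'}\varepsilon_{il'})|\le Cn^2$ for every $i$.

**Remark 1.** The Gaussian kernel, which FNR use in their application, satisfies (K.2) since $\psi(v^{1/2})=e^{-v}$. For any even $p$, so does the kernel with Fourier transform $(1+u^p)^{-1}$.

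**Remark 2.** By (A.1) below, (E.2) holds for every covariance when $m/\log N\to\infty$. Since $\Lambda(h)\le\Gamma/(Nh)$, it also holds for every $m$ when $\Gamma$ is bounded.

**Remark 3.** If $\varepsilon_i$ is a linear transform of independent standardized variables with bounded fourth moments, then $\kappa\le C\Gamma\le Cn$. This covers all Gaussian errors. Condition (E.3) also holds for bounded errors, and whenever $E_T(u'\varepsilon_i)^4\le C(u'\Sigma_iu)^2$ for all $u$. Condition (E.4) is the conditional form of the fourth moment hypothesis of FNR.

## 3 KERNEL ESTIMATORS AND THEIR RISK

With $K_h=h^{-1}K(\cdot/h)$, we first smooth within each group and then combine the groups:

$$\hat f_{G,h}(t)=\frac{\sum_{i\in G,j}K_h(t-t_{ij})}{m_Gn},\qquad \hat\mu_{G,h}(t)=\frac{\sum_{i\in G,j}K_h(t-t_{ij})Y_{ij}}{m_Gn\,\hat f_{G,h}(t)},\qquad\hat\tau_h=\sum_Gc_G\hat\mu_{G,h}. \tag{2}$$

For one group this is the Nadaraya-Watson estimator of FNR. For several groups it differs from theirs, which pools all subjects and then smooths residuals. The denominators are bounded away from zero on $D$ with probability tending to one, and definitions outside this event are immaterial.

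The risk is
$$\mathrm{MISE}(h)=\int E_T\{\hat\tau_h(t)-\tau(t)\}^2w(t)\,dt,$$
and $h^*$ denotes a minimizer over $H_N$. We approximate it by $F(h)=\theta h^{2p}+V(h)$, where

$$V(h)=\sum_G\frac{c_G^2}{(m_Gn)^2}\sum_{i\in G}\sum_{j,l}\gamma_i(j,l)\varphi_G(t_{ij})\varphi_G(t_{il})\,(K*K)_h(t_{ij}-t_{il}). \tag{3}$$

**Theorem 1** *For every $\epsilon>0$ there is $C_\epsilon$ such that, with probability tending to one,*
$$|\mathrm{MISE}(h)-F(h)|\le\epsilon\max(h,a)^{2p}+C_\epsilon(\Lambda\log N)^{p/(p-1)}\quad\text{for all }h\in H_N .$$

**Remark 4.** The remainder involves a power of the variance greater than one. The expansion can therefore detect the effect of the bandwidth when $V$ is dominated by a constant of order $1/m$. Under (K.2), $F$ is strongly convex in $h^p$ and has a unique minimizer $h_0$ on $(0,\infty)$. With probability tending to one, $h_0\ge ca$. These facts are shown in the proof of Theorem 2.

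## 4 SELECTION OF THE BANDWIDTH

Define
$$\hat V(h)=\sum_G\frac{c_G^2}{m_G(m_G-1)}\sum_{i\in G}\int\Big[\frac1n\sum_jK_h(t-t_{ij})\{Y_{ij}-\hat\mu_{G,h}(t)\}\Big]^2\frac{w(t)}{\hat f_{G,h}(t)^2}\,dt$$
and
$$\hat\theta=\frac{\int w\,(\hat\tau_{2g}-\hat\tau_g)^2}{(2^p-1)^2g^{2p}} .$$
The selected bandwidth is
$$\hat h\in\operatorname*{argmin}_{h\in H_N}\hat R(h),\qquad\hat R(h)=\hat\theta h^{2p}+\hat V(h). \tag{4}$$
No covariance model is fitted, and the rule is the same for all $m$ and $n$. The pilot $g$ is chosen for generality and has not been tuned for small samples.

**Theorem 2** *Assume* **(K.2)**, **(E.2)** *and* **(E.3)**, *and let*
$$\rho_N=(\Lambda\log N)^{p/(p-1)}+\frac{\kappa+\Gamma}{mN}.$$
*Then, for every $\epsilon>0$,*
$$\mathrm{MISE}(\hat h)-\mathrm{MISE}(h^*)\le\epsilon h_0^{2p}+O_P(\rho_N). \tag{5}$$
*If moreover $\rho_N=o_P(h_0^{2p})$, then, in probability,*
$$\frac{\hat h}{h^*}\longrightarrow1\qquad\text{and}\qquad\frac{\mathrm{MISE}(\hat h)-\mathrm{MISE}(h^*)}{\theta\,(h^*)^{2p}}\longrightarrow0. \tag{6}$$

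**Remark 5.** The denominator in (6) is asymptotically the integrated squared bias at $h^*$. Hence (6) implies $\mathrm{MISE}(\hat h)/\mathrm{MISE}(h^*)\to1$. It is stronger whenever the variance dominates the risk.

The next result verifies the conditions in three settings.

**Corollary 1** *Assume* **(K.2)** *and* **(E.3)**. *If $m/\log N\to\infty$, then (5) holds for every covariance, with $(\log N/m)^{p/(p-1)}$ in place of $\rho_N$. Conclusion (6) holds in each of the following cases, where $0<\alpha<1$.*

*(a) Arbitrary covariance: $N^{(2p-2)/(2p+1)}\log N=o(m)$. For $p=2$ this includes all $n\le m^{3/2-\epsilon}$ with fixed $\epsilon>0$.*

*(b) Rough subject curves: $\Sigma_i\succeq(\varrho(t_{ij}-t_{il}))_{j,l}$, where the covariance function $\varrho$ has spectral density at least $c(1+|\omega|)^{-1-2\alpha}$, and $\log N=o(m^{(1-\alpha)/(p-\alpha)})$.*

*(c) Few subjects and long memory: $m$ is bounded, attended times satisfy $t_{ij}\in[(j-1)/n,j/n]$, the errors are Gaussian, and $cB_i\preceq\Sigma_i\preceq CB_i$. Here $B_i$ is the Toeplitz matrix with spectral density $|x|^{\alpha-1}$ on $[-\pi,\pi]$, restricted to the visits attended by subject $i$.*

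Cases (b) and (c) impose only matrix inequalities, so the errors need not be stationary. Case (b) with $\alpha=1/2$ covers an Ornstein-Uhlenbeck curve plus any uncorrelated component allowed by (E.1) and (E.3).

Under short-range dependence, (K.2) is not needed for optimality of the MISE ratio.

**Theorem 3** *Assume $\Gamma\le C$. Assume also either that $\kappa\le C$, or that* **(E.4)** *holds and $m\to\infty$. Then*
$$\frac{\mathrm{MISE}(\hat h)}{\inf_{N^{-1/2}\le h\le g}\mathrm{MISE}(h)}\longrightarrow1\quad\text{in probability.}$$

**Remark 6.** The covariance and moment conditions of FNR imply $\Gamma\le C$, and the range of the infimum eventually contains their range of bandwidths. The second alternative thus covers their dependence structure with four moments. The first allows two subjects per group.

**Remark 7.** Some restrictions are absent from the statement of FNR. We assume (R.2), a lower bound on $\Sigma_i$, and more regularity of $w$ and $K$. Our risk is conditional on the times, and convergence is in probability rather than almost sure. For differentiable subject curves sampled more densely than in case (a), we have (5) but do not claim (6).

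## 5 LIMITS OF BANDWIDTH SELECTION

It is natural to ask whether Theorem 2 also holds for the criterion of FNR,
$$\mathrm{CV}(h)=N^{-1}\sum_{i,j}\{Y_{ij}-\hat r_h^{-i}(t_{ij})\}^2w(t_{ij}),$$
where $\hat r_h^{-i}$ omits subject $i$. One may also ask whether the second term of $\rho_N$ can be dropped. One family of covariances, which vary with $N$, answers both questions negatively.

Take one group, $\tau=r$, $p=2$, the Gaussian kernel, and $t_{ij}$ uniform on $[(j-1)/n,j/n]$. Let
$$\varepsilon_{ij}=s\,m^{1/2}\Omega^{-2}\xi_i\cos(\Omega t_{ij})+\eta_{ij},\qquad\Omega=N^{1/20}, \tag{7}$$
where the $\xi_i$ and $\eta_{ij}$ are independent standard normal variables, independent of the times.

**Theorem 4** *In model (7), call a selector $\tilde h\in H_N$ optimal if $\mathrm{MISE}(\tilde h)/\mathrm{MISE}(h^*)\to1$ in probability.*

*(i) If $m$ is fixed, no selector is optimal for both $s=1$ and $s=2$.*

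*(ii) If $s=1$ and $n=m^4\to\infty$, then $\hat h$ satisfies (6), but the minimizer of $\mathrm{CV}$ over $H_N$ is not optimal.*

## APPENDIX

Put $\delta_h=\{\log N/(Nh)\}^{1/2}$ and $\underline\delta=\delta_{\underline h}=a^p\log N$. When arguing within one group we drop the index $G$, write $m$ for $m_G$, and use a bar for the average over its subjects. By (I.1), this changes only constants. Let $Z_i$ be the signed measure with mass $\varepsilon_{ij}/n$ at each $t_{ij}$, and set
$$z_i=K_h*Z_i,\qquad p_i(t)=\frac1n\sum_jK_h(t-t_{ij}),\qquad q_i(t)=\frac1n\sum_jK_h(t-t_{ij})\{\mu(t_{ij})-\mu(t)\}.$$
Thus $\hat f_h=\bar p$ and $\hat\mu_h-\mu=(\bar z+\bar q)/\bar p$.

**Proof of Theorem 1:** We use two lemmas.

**Lemma 1** *With probability tending to one, the following hold uniformly in $h\in[N^{-1/2},2g]$.*

*(a) On $D$, $\ \bar p=f+O(h^p+\delta_h)$ and $\bar q=h^p\beta_Gf+o(h^p)+O(h\delta_h)$.*

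*(b) On $D$, $\ m^{-2}\sum_i(p_i-\bar p)^2\le C\delta_h^2$ and $m^{-2}\sum_i(q_i-\bar q)^2\le Ch^2\delta_h^2$.*

*(c) For all $i$ and $t\in[0,1]$, $\ (nh)^{-1}\sum_je^{-|t-t_{ij}|/h}\le C(1+m\delta_h^2)$.*

*(d) $N^{-1}\sum_{i,j}\varphi(t_{ij})^k\ge c$ for $k=1,2$.*

**Proof of Lemma 1:** Each of $p_i$, $q_i/h$ and the sum in (c) has the form $X_i=n^{-1}\sum_ju(t_{ij})$, with $|u(s)|\le Ch^{-1}e^{-c|t-s|/h}$. By (T.1), $EX_i$ is bounded and does not depend on $i$, and $\sum_jEu(t_{ij})^2\le Cn/h$.

Put $x=\log N/(nh)$, which is of order $m\delta_h^2$. Apply Bernstein's inequality to $u$ for each subject, and to $u$ and $|u|$ for the pooled group. This gives
$$\max_i|X_i-EX_i|\le C(\sqrt x+x),\qquad|\bar X-E\bar X|\le C\delta_h,\qquad\sum_i|X_i|\le Cm .$$
The failure probability is below any prescribed power of $1/N$ if $C$ is large. All these quantities are Lipschitz in $(t,h)$ with constants polynomial in $N$. A union bound over a polynomial grid therefore makes the inequalities uniform.

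Part (c) follows at once, and (a) follows by Taylor expansion of the expectations. The boundary contributes $O(e^{-c/h})$ on $D$.

If $x\le1$, the first inequality gives $\sum_i(X_i-EX_i)^2\le Cmx$. If $x>1$, the same sum is at most $Cx\sum_i|X_i-EX_i|\le Cmx$. This proves (b). Part (d) follows from Chebyshev's inequality. ∎

From now on we work on this event. Since $|\gamma_i(j,l)|\le C$, part (c) gives
$$\Lambda\le C(m^{-1}+\underline\delta^2). \tag{A.1}$$

For a signed measure $Z$ with finite support and Fourier transform $\widehat Z$, define $Q_h(Z)=\int\{K_h*(\varphi Z)\}^2$ and
$$L_h(Z)=\frac1{2\pi}\int\frac{|\widehat Z(\omega)|^2}{1+h^2\omega^2}\,d\omega=\frac1{2h}\iint e^{-|s-s'|/h}Z(ds)Z(ds').$$
Note that $L_h(Z)$ is nonincreasing in $h$, and hence so is $\Lambda(h)$.

**Lemma 2** *For all such $Z$ and all $h>0$,*
$$\int(K_h*Z)^2\le CL_h(Z),\qquad\Big|\int\varphi^2(K_h*Z)^2-Q_h(Z)\Big|\le Ch^2L_h(Z).$$

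**Proof of Lemma 2:** Since $K$ and $K'$ are integrable, $\psi(u)\le C/(1+u^2)$. Plancherel's identity gives the first bound.

The product $K_h(t-s)K_h(t-s')$ is invariant under $t\mapsto s+s'-t$. The difference in the second bound therefore equals
$$\int\!\!\iint J_t(s,s')K_h(t-s)K_h(t-s')\,Z(ds)Z(ds')\,dt,$$
where
$$J_t(s,s')=\tfrac12\{\varphi^2(t)+\varphi^2(s+s'-t)\}-\varphi(s)\varphi(s').$$
The function $J_t$ and its gradient vanish at $(t,t)$, and its second derivatives are uniformly bounded. With the integrable function $k(u)=(1+u^2)(|K(u)|+|K'(u)|)$, it follows that
$$\big|(1-h\partial_s)(1-h\partial_{s'})\{J_t(s,s')K_h(t-s)K_h(t-s')\}\big|\le Ch^2k_h(t-s)k_h(t-s').$$

Let $U(s)=h^{-1}\int_{x\le s}e^{-(s-x)/h}Z(dx)$, so that $\int U^2=L_h(Z)$. Integration by parts gives $\int y\,dZ=\int(y-hy')U$ for bounded Lipschitz $y$. Apply this in $s$ and in $s'$. The difference is then at most $Ch^2\int(k_h*|U|)^2\le Ch^2\int U^2$. ∎

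By Lemma 1(a), $w/\bar p^2=\varphi^2\{1+O(h^2+\delta_h)\}$. Lemma 2 then yields
$$\int\frac w{\bar p^2}(K_h*Z)^2\le CL_h(Z),\qquad\Big|\int\frac w{\bar p^2}(K_h*Z)^2-Q_h(Z)\Big|\le C(h^2+\delta_h)L_h(Z). \tag{A.2}$$
Take $Z=\bar Z$, take conditional expectations and sum over groups. For $h\in[N^{-1/2},2g]$, both $V(h)$ and the integrated variance are at most $C\Lambda(h)$, and
$$\Big|\int w\operatorname{var}_T(\hat\tau_h)-V(h)\Big|\le C(h^2+\delta_h)\Lambda(h). \tag{A.3}$$
Uniformly on $[\underline h,2g]$ we have $h\delta_h=o(h^p)$. Hence $E_T\hat\tau_h-\tau=h^p\beta+o(h^p)$ on $D$.

Finally, let $b=\max(h,a)$, $L\ge0$ and $y=L\log N$. For $h\in H_N$ we have $\delta_h\le a^p\log N\le b^2\log N$ and $h\delta_h\le b^{p+1}(\log N)^{1/2}$. By Young's inequality,
$$(h^2+\delta_h)L+h\delta_hL^{1/2}\le2b^2y+b^{p+1}y^{1/2}\le\epsilon b^{2p}+C_\epsilon y^{p/(p-1)}. \tag{A.4}$$
Taking $L=\Lambda$ completes the proof. ∎

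**Proof of Theorem 2:** Let $\zeta_i$ be the Fourier transform of $\varphi_GZ_i$. Define
$$\tilde S(\omega)=\frac1{2\pi}\sum_G\frac{c_G^2}{m_G(m_G-1)}\sum_{i\in G}|\zeta_i(\omega)-\bar\zeta_G(\omega)|^2 .$$
By independence of the subjects,
$$S(\omega):=E_T\tilde S(\omega)=\frac1{2\pi}\sum_G\frac{c_G^2}{m_G^2}\sum_{i\in G}E_T|\zeta_i(\omega)|^2 .$$
Thus $V(h)=\int\psi(h\omega)S(\omega)\,d\omega$. By (E.1) and Lemma 1(d),
$$c/N\le S(\omega)\le C\Gamma/N. \tag{A.5}$$
Put $\tilde V(h)=\int\psi(h\omega)\tilde S(\omega)\,d\omega$ and $\tilde F(h)=\theta h^{2p}+\tilde V(h)$. The next two lemmas do not use (K.2).

**Lemma 3** *Assume* **(E.2)**. *There is $L\ge0$ with $E_TL\le C\Lambda$ such that, for each $\epsilon>0$, with probability tending to one,*
$$|\hat R(h)-\tilde F(h)|\le\epsilon\max(h,a)^{2p}+C_\epsilon(L\log N)^{p/(p-1)}\quad\text{for all }h\in H_N .$$

**Proof of Lemma 3:** The conditional mean of $\hat\tau_{2g}-\hat\tau_g$ is $(2^p-1)g^p\beta+o(g^p)$ on $D$. Its integrated variance is at most $C\Lambda=o_P(g^{2p})$. Hence $\hat\theta\to\theta$ in probability.

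Let $L$ be the sum over groups of $L_{\underline h}(\bar Z)+m^{-2}\sum_iL_{\underline h}(Z_i-\bar Z)$. Then $E_TL\le C\Lambda$.

Fix a group and put $d=(\bar z+\bar q)/\bar p$. The bracket in the definition of $\hat V$ is
$$z_i+q_i-p_id=(z_i-\bar z)+e_i,\qquad e_i=(q_i-\bar q)-(p_i-\bar p)d.$$
Write $\|u\|_*^2=\{m(m-1)\}^{-1}\sum_i\int wu_i^2/\bar p^2$. By (A.2), $\|z-\bar z\|_*^2$ is at most $CL$. It differs from $\{m(m-1)\}^{-1}\sum_iQ_h(Z_i-\bar Z)$, the group's term in $\tilde V$, by at most $C(h^2+\delta_h)L$.

By (A.2) and Lemma 1(a), $\int wd^2\le C(h^2+L)$. Lemma 1(b) then gives $\|e\|_*^2\le C\delta_h^2(h^2+L)$. By the Cauchy-Schwarz inequality,
$$|\hat V(h)-\tilde V(h)|\le C\{(h^2+\delta_h)L+h\delta_hL^{1/2}+h^2\delta_h^2\}.$$
Now use (A.4) and $h\delta_h=o(h^p)$. ∎

**Lemma 4** *Let $\chi$ depend only on the times, with $0\le\chi(\omega)\le C/(1+h^2\omega^2)$ for some $h\ge\underline h$. Then $I=\int\chi\tilde S$ satisfies*
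$$\operatorname{var}_TI\le C(\kappa+\Gamma)\Big(\frac1{mN}+\frac{\underline\delta^2}N\Big)E_TI .$$
*Under* **(E.4)**, *$\kappa$ may be omitted if $C/(mN^2h^2)$ is added to the right side.*

**Proof of Lemma 4:** It suffices to treat one group with $c_G=1$. Use the real inner product of $L^2(\chi\,d\omega/2\pi)$. Then
$$I=\frac1{m^2}\sum_i\|\zeta_i\|^2-\frac1{m^2(m-1)}\sum_{i\ne k}\langle\zeta_i,\zeta_k\rangle .$$
Write $\|\zeta_i\|^2=\varepsilon_i'A_i\varepsilon_i$ with $A_i\succeq0$. This form is at most $CL_{\underline h}(\varphi Z_i)$. Bounding the row sums of the latter form by Lemma 1(c) gives
$$\|A_i\|\le\ell:=C(1+m\underline\delta^2)/n .$$
By the definition of $\kappa$, the first term of $I$ has variance at most $\kappa\ell m^{-2}E_TI$.

In the second term, summands for distinct unordered pairs are uncorrelated. Conditioning on $\zeta_k$ gives $E_T\langle\zeta_i,\zeta_k\rangle^2\le\Gamma\ell E_T\|\zeta_k\|^2$. Its variance is thus at most $2\Gamma\ell m^{-2}E_TI$, and the first assertion follows.

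The entries of $A_i$ are at most $Cn^{-2}\int\chi\le C/(n^2h)$ in absolute value. Under (E.4), the first term of $I$ therefore has variance at most $C/(m^3n^2h^2)$. ∎

We now prove the theorem, regarding all functions of $h$ as functions of $v=h^p$.

*Step 1: convexity.* By (K.2), $V$ and $\tilde V$ are convex in $v$. Since $\psi$ tends to zero, it is also nonincreasing on $[0,\infty)$. By (A.5), $F$ tends to infinity at both ends of $(0,\infty)$. It thus has a unique minimizer $v_0=h_0^p$, and
$$F(v)-F(v_0)\ge\theta(v-v_0)^2. \tag{A.6}$$
Comparing the bandwidths $h_0$ and $2h_0$ gives
$$(4^p-1)\theta h_0^{2p}\ge\int\{\psi(h_0\omega)-\psi(2h_0\omega)\}S(\omega)\,d\omega. \tag{A.7}$$
The right side is at least $c/(Nh_0)$, so $h_0\ge ca$. Comparing $h_0$ with $a$ gives $\theta h_0^{2p}\le\theta a^{2p}+C\Lambda=o_P(g^{2p})$. Hence $h_0\in H_N$ with probability tending to one.

*Step 2: two test points.* Fix $\epsilon>0$ and put $\Delta=\epsilon v_0^2+M\rho_N$. Call an event *likely* if the upper limit of the probability of its complement tends to zero as $M\to\infty$.

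Define $v_-<v_0<v_+$ by $F(v_\pm)=F(v_0)+\Delta$. By (A.6), $\theta(v_\pm-v_0)^2\le\Delta$, and so
$$|V(v_\pm)-V(v_0)|\le C(\Delta+v_0^2).$$
If $v_-<\underline h^p$, no candidate bandwidth lies to its left, and we disregard that side below.

By (E.1) and (E.3), $\kappa+\Gamma\le Cn$. If $m\underline\delta^2\le1$, then $\underline\delta^2/N\le1/(mN)$. Otherwise $n\le N\underline\delta^2$, and $(\kappa+\Gamma)\underline\delta^2/N\le C\underline\delta^4=o(v_0^2)$. In either case Lemma 4 gives
$$\operatorname{var}_TI\le C\{\rho_N+o(v_0^2)\}E_TI.$$
Apply this to $\chi(\omega)=|\psi(v_\pm^{1/p}\omega)-\psi(h_0\omega)|$. Since $\psi$ is monotone, $I=|\tilde V(v_\pm)-\tilde V(v_0)|$ and $E_TI=|V(v_\pm)-V(v_0)|$. Chebyshev's inequality gives
$$P_T(|I-E_TI|>\Delta/2)\le C(1+\epsilon^{-1})\{M^{-1}+o(1)\}.$$
Thus it is likely that $\tilde F(v_\pm)-\tilde F(v_0)\ge\Delta/2$.

*Step 3: all other bandwidths.* Let $v=v_0+xd$, with $d=v_\pm-v_0$ and $x\ge1$. The function $\tilde F(v)-\tilde F(v_0)-\theta(v-v_0)^2$ is convex and vanishes at $v_0$. On the event of Step 2, using $\theta d^2\le\Delta$,
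$$\tilde F(v)-\tilde F(v_0)\ge\frac{x\Delta}2+\theta d^2(x^2-x)\ge\frac{\Delta+\theta(v-v_0)^2}4. \tag{A.8}$$
The same inequality holds for $F$.

Since $h_0\ge ca$, we have $\max(h,a)^{2p}\le C\{v_0^2+(v-v_0)^2\}$. Apply Theorem 1 and Lemma 3 with a sufficiently small constant in place of $\epsilon$, and note that $L=O_P(\Lambda)$. It is then likely that, throughout $H_N$,
$$\max\{|\hat R-\tilde F|,\ |\mathrm{MISE}-F|\}\le\frac{\Delta+\theta(v-v_0)^2}{16}. \tag{A.9}$$
By (A.8) and (A.9), $v_0$ is strictly better than every candidate outside $(v_-,v_+)$, both for $\hat R$ and for MISE. Hence $\hat h^p$ and $(h^*)^p$ lie in this interval.

On the interval, $0\le F-F(v_0)\le\Delta$ and $\theta(v-v_0)^2\le\Delta$. By (A.9), $\mathrm{MISE}(\hat h)-\mathrm{MISE}(h^*)\le2\Delta$. Since $\epsilon$ is arbitrary, this proves (5). If $\rho_N=o_P(v_0^2)$, these bounds also give (6). ∎

**Proof of Corollary 1:** By (A.1) and $\kappa+\Gamma\le Cn$,
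$$\rho_N\le C(\log N/m)^{p/(p-1)}+o(a^{2p}), \tag{A.10}$$
and (E.2) holds if $m/\log N\to\infty$. Since $h_0\ge ca$, the first assertion and case (a) follow.

In case (b), let $\sigma$ be the spectral density of $\varrho$. Then
$$E_T|\zeta_i(\omega)|^2\ge\int\sigma(x)\Big|\frac1n\sum_j\varphi(t_{ij})e^{\mathrm i(\omega-x)t_{ij}}\Big|^2dx .$$
For $|x-\omega|\le1$, every exponential has real part at least $1/2$. Lemma 1(d) and the Cauchy-Schwarz inequality over subjects give $S(\omega)\ge cm^{-1}(1+|\omega|)^{-1-2\alpha}$. By (A.7), $h_0^{2p}\ge ch_0^{2\alpha}/m$, that is, $h_0^{2p}\ge cm^{-p/(p-\alpha)}$. With (A.10) and the condition on $\log N$, this gives $\rho_N=o_P(h_0^{2p})$.

In case (c), the entries of $B_i$ are $O\{(1+|j-l|)^{-\alpha}\}$. Both $\Gamma$ and $\Lambda$ are monotone in the matrix order, so
$$\kappa+\Gamma\le Cn^{1-\alpha},\qquad\Lambda\le C(n\underline h)^{-\alpha}=n^{-2p\alpha/(2p+1)+o(1)}.$$
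In particular, (E.2) holds. Moreover,
$$E_T|\zeta_i(\omega)|^2\ge c\int_{-\pi}^{\pi}|x|^{\alpha-1}\Big|\frac1n\sum_j\varphi(t_{ij})e^{\mathrm i(\omega t_{ij}-jx)}\Big|^2dx .$$
For $|\omega|\le n/2$ and $|x-\omega/n|\le1/(2n)$, all phases lie in $[-1,1]$. Hence $S(\omega)\ge cn^{-\alpha}(1+|\omega|)^{\alpha-1}$ for $|\omega|\le n/2$.

Since $nh_0\to\infty$, (A.7) gives $h_0^{2p}\ge c(nh_0)^{-\alpha}$, so $h_0^{2p}\ge cn^{-2p\alpha/(2p+\alpha)}$. The second term of $\rho_N$ is $O(n^{-\alpha})$, which is of smaller order. So is the first, because $p(2p+\alpha)>(p-1)(2p+1)$. ∎

**Proof of Theorem 3:** Here $\Lambda(h)\le C/(Nh)$, so (E.2) holds and $(\Lambda\log N)^{p/(p-1)}=o(a^{2p})$. By Theorem 1 and Lemma 3, both $\mathrm{MISE}-F$ and $\hat R-\tilde F$ are $o_P\{\max(h,a)^{2p}\}$, uniformly on $H_N$.

By (A.5), $V(h)$ is of exact order $1/(Nh)$. For $N^{-1/2}\le h\le\underline h$, (A.3) then gives $\mathrm{MISE}(h)\ge ca^{2p}\log N$. These bandwidths do not affect the infimum.

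Under either alternative, Lemma 4 gives
$$\int\chi(\tilde S-S)=o_P(a^{2p})\quad\text{whenever }0\le\chi(\omega)\le C/(1+a^2\omega^2). \tag{A.11}$$
By the Riemann-Lebesgue lemma applied to $K'$, $u^2\psi(u)\to0$ as $|u|\to\infty$. Thus $x\mapsto(1+u^2)\psi(xu)$ is continuous on $(0,\infty)$ for the supremum norm in $u$. Also $\int(1+a^2\omega^2)^{-1}\tilde S=O_P(a^{2p})$. Applying (A.11) on a finite grid shows that, for each fixed $M$,
$$\sup_{a/M\le h\le Ma}|\tilde F(h)-F(h)|=o_P(a^{2p}). \tag{A.12}$$

For $h>Ma$, both $F$ and $\tilde F$ are at least $\theta h^{2p}$. Next choose $u_0>0$ with $\psi\ge1/2$ on $[-u_0,u_0]$. By (A.5) and (A.11), with probability tending to one,
$$\inf_{h<a/M}\tilde V(h)\ge\frac12\int_{|\omega|\le u_0M/a}\tilde S\ge cMa^{2p},$$
where $c$ does not depend on $M$. The same bound holds for $V$.

On the other hand, $F(a)$ and $\tilde F(a)$ are at most $Ca^{2p}$ with probability tending to one. For large $M$, the minimizers of $\hat R$ and MISE therefore lie in $[a/M,Ma]$. The result follows from (A.12) and $\inf F\ge ca^{2p}$. ∎

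**Proof of Theorem 4:** In both cases $m\le\Omega^4$ for large $N$, so (E.1) and (E.3) hold. Lemma 1(c) and Remark 3 give
$$\Lambda\le C\Omega^{-4},\qquad(\kappa+\Gamma)/(mN)\le C\Omega^{-4}/m. \tag{A.13}$$

Let $h=x/\Omega$, with $x$ in a compact subset of $(0,\infty)$. Put $k=e^{-x^2/2}$, $u(t)=\cos\Omega t$ and $w_0=\frac12\int w$, so that $K_h*u=ku$. Each subject has one time in each cell of length $1/n$. His or her kernel averages of $1$, $r$ and $u$ are therefore Riemann sums with error $O(\Omega/n)$ on $D$. The $\eta_{ij}$ contribute $O\{1/(Nh)\}$ to the variance. Hence
$$\Omega^4\,\mathrm{MISE}(x/\Omega)\longrightarrow M_s(x)=\theta x^4+s^2w_0e^{-x^2}.$$

By Theorem 1, $\Omega^4F(x/\Omega)$ has the same limit. Convexity in $x^2$ gives $\Omega h_0\to x_s$ in probability, where $x_s$ is the positive root of $2\theta x^2=s^2w_0e^{-x^2}$. By Theorem 1 and (A.6), every optimal selector satisfies $\Omega\tilde h\to x_s$ in probability. Note that $x_1\ne x_2$.

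(i) The parameter $s$ enters the data only through $(s\xi_1,\dots,s\xi_m)$. For fixed $m$, the two laws of this vector are equivalent and do not depend on $N$. The laws of the data are thus contiguous. Convergence of $\Omega\tilde h$ to $x_1$ under $s=1$ forces the same limit under $s=2$, which excludes optimality there.

(ii) Now $\Omega^4=m=N^{1/5}$. By (A.13), $\rho_N=o_P(h_0^4)$, so Theorem 2 gives (6).

For cross validation, let $\bar\xi^{-i}$ be the mean of the $\xi$'s without $\xi_i$. Let $b_h=K_h*r-r$, with $r$ extended by zero, so that $b_h=h^2\{\beta+o(1)\}$ on $D$. The Riemann sum bounds, together with Gaussian tail bounds on a polynomial grid, give
$$\hat r_h^{-i}(t)=r(t)+b_h(t)+k\bar\xi^{-i}u(t)+O_P(N^{-1/3}),$$
uniformly in $i$, $t\in D$ and $x$.

Insert this in CV. The cross terms with the $\eta_{ij}$ and the errors from replacing sums by integrals are uniformly $O_P(N^{-1/3})=o_P(1/m)$. With $C_N=N^{-1}\sum_{i,j}w(t_{ij})\varepsilon_{ij}^2$, which does not depend on $h$, we obtain
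$$\mathrm{CV}(h)-C_N=\frac1m\sum_i\int w\big\{(b_h+k\bar\xi^{-i}u)^2-2\xi_iu\,(b_h+k\bar\xi^{-i}u)\big\}+o_P(1/m).$$

Let $\nu=m^{1/2}\bar\xi$, a standard normal variable. Direct calculation gives
$$\sum_i(\bar\xi^{-i})^2=\nu^2+o_P(1),\qquad\sum_i\xi_i\bar\xi^{-i}=\nu^2-1+o_P(1).$$
By the Riemann-Lebesgue lemma, $\int wb_hu=o(h^2)$ and $\int wu^2\to w_0$. Therefore, uniformly for $x$ in compact sets,
$$m\{\mathrm{CV}(x/\Omega)-C_N\}=M_1(x)+w_0(\nu^2-1)(k^2-2k)+o_P(1).$$

The function $k^2-2k$ is strictly increasing in $x$. When $\nu^2$ exceeds a large constant, the leading term at $x_1/2$ is smaller, by a fixed margin, than its minimum over $[3x_1/4,2x_1]$. This event has a fixed positive probability. Thus $\Omega$ times the cross-validated bandwidth does not converge to $x_1$, and that bandwidth is not optimal. ∎
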